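\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath,amssymb}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\BMO}{\mathrm{BMO}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{Non-endpoint Strichartz estimates for real potentials in $L^1_t\BMO_x$, and obstructions to the bilinear control of the Gross-Pitaevskii equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the Schr\"odinger equation on $\RR^d$ with a real potential in $L^1_t\BMO_x$ has a unitary propagator which satisfies the non-endpoint Strichartz estimates without loss, globally in time (locally in time in a harmonic trap). The proof rests on a Lipschitz bound for the density $|\psi|^2$ which, for impulsive controls, characterizes BMO. For $d\geq3$, no endpoint estimate holds in terms of this norm of the potential. For the defocusing cubic Gross-Pitaevskii equation with a real BMO control potential and $L^1$ controls, we deduce global well-posedness and the Ball-Marsden-Slemrod obstruction. This holds in $L^2(\RR^2)$ with no further assumption. In the energy space on $\RR^3$ it holds under a Hardy inequality, which is necessary for bounding the energy in terms of the $L^1$ norm of the control.
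\end{abstract}

\end{frontmatter}

\section{Introduction and results}

\subsection{Introduction}

Let $H=-\Delta+|x|^2$ on $\RR^d$. This paper deals with the linear equation
\begin{equation}\label{LS}
i\partial_t\psi=H\psi+V(t,x)\psi,\qquad \psi(0)=\psi_0,
\end{equation}
with its analogue without trap, and with the controlled Gross-Pitaevskii equation
\begin{equation}\label{GP}
i\partial_t\psi=H\psi+u(t)K(x)\psi+\sigma|\psi|^2\psi,\quad \psi(0)=\psi_0.
\end{equation}
The potentials $V,K$ and the control $u$ are always real, and $\sigma\in\{0,1\}$. We denote by $\|\cdot\|_p$ the norm of $L^p(\RR^d)$, and by $\HH^s$ the space with norm $\|H^{s/2}f\|_2$. In particular $\|f\|_{\HH^1}^2=\|\nabla f\|_2^2+\|xf\|_2^2$.

A locally integrable function $b$ belongs to BMO if
\[
\|b\|_*=\sup_Q\frac1{|Q|^2}\int_Q\int_Q|b(x)-b(y)|\,dx\,dy<\infty,
\]
where $Q$ ranges over cubes. The basic unbounded example is $\log|x|$. We say that $V\in L^1_{loc}\BMO$ if $V\in L^1_{loc}(\RR^{1+d})$ and
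\[
[V]_I=\int_I\|V(t)\|_*\,dt<\infty
\]
for every bounded interval $I$. This quantity is invariant under the scaling of the Schr\"odinger equation. Throughout, a couple $(q,r)$ is called \emph{admissible} if
\[
\frac2q+\frac dr=\frac d2,\qquad 2<q<\infty,\quad 2<r<\infty,
\]
so that the endpoints are excluded.

\subsection{Unbounded potentials and obstructions to control}

By the theorem of \cite{BMS}, a bilinear system with a bounded control operator and $L^p$ controls, $p>1$, has its attainable set inside a countable union of compact sets. In infinite dimension this set is therefore meager. For linear quantum systems, extensions are given by \cite{BCC} and \cite{Lampart}. The boundedness assumption matters: in dimension one, unbounded control operators can yield exact controllability \citep{BL,Ners}.

For \eqref{GP} in $\HH^1(\RR^3)$, the obstruction was proved by \cite{CT1} for a class of bounded Lipschitz potentials. \cite{CT2} then considered the example $K=\log|x|\,\mathbf 1_{\{|x|\leq1\}}$ (their equation is \eqref{GP} after conjugation and a change of sign of $u$). They used Hardy's inequality to bound the energy in terms of $\|u\|_{L^1}$, and stated well-posedness for $L^1$ controls and the obstruction for $L^p$ controls, $p>1$. Their argument places $uK\psi$ in a dual Strichartz space which is $L^2$ in time. As written, this step requires $u\in L^2_{loc}$.

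Behind this example lies a linear question: do the Strichartz estimates survive an unbounded potential which is only integrable in time? They are known for $V\in L^a_tL^c_x$ with $1/a+d/(2c)=1$, $1\leq a<\infty$ and, say, $d\geq2$ \citep{Yajima,DPV}. See \cite{RS} and \cite{CN} for other rough classes. When $a=1$, the potential has to be bounded in space, since it is treated as a source term. This treatment is impossible for $\log|x|$. Indeed an impulse $u=\theta\delta_0$ multiplies the state by $|x|^{-i\theta}$, an operator at distance $2$ from the identity for every $\theta\neq0$.

We show that $L^\infty$ can nevertheless be replaced by BMO. The reason is that the \emph{density} $|\psi|^2$ depends on the potential in a Lipschitz way, although the propagator does not.

\subsection{Main results}

By a solution we mean a weakly continuous $L^2$-valued function which satisfies the equation in the sense of distributions.

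\begin{thm}\label{T1}
Let $d\geq1$ and let $V\in L^1_{loc}\BMO$ be real. For every $\psi_0\in L^2$, equation \eqref{LS} has a unique solution. It belongs to $C(\RR;L^2)$, and the propagator $U_V(t,s)$ is unitary. If $(q,r)$ is admissible and $I=[0,T]$, then
\begin{equation}\label{main}
\|\psi\|_{L^q(I;L^r)}\leq C\big(1+T+[V]_I\big)^{1/q}\|\psi_0\|_2,
\end{equation}
and, if $T\leq\pi/2$,
\begin{equation}\label{dens}
\big\||\psi|^2-|e^{-itH}\psi_0|^2\big\|_{L^{q/2}(I;L^{r/2})}\leq C[V]_I\|\psi_0\|_2^2,
\end{equation}
where $C=C(d,q)$. The same holds with $-\Delta$ in place of $H$. In that case the term $T$ can be removed from \eqref{main}, and \eqref{dens} holds for all $T>0$.
\end{thm}

The next result shows that BMO is the exact class for the impulsive form of \eqref{dens}, and that the endpoint of \cite{KT} cannot be included in \eqref{main}.

\begin{thm}\label{T2}
(i) Let $(q,r)$ be admissible and $K:\RR^d\to\RR$ measurable. Let $A(K)\in[0,\infty]$ be the best constant in
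\begin{multline*}
\big\||e^{-itH}(e^{-i\theta K}f)|^2-|e^{-itH}f|^2\big\|_{L^{q/2}((0,\pi/2);L^{r/2})}\\
\leq A(K)\,|\theta|\,\|f\|_2^2,\qquad \theta\in\RR,\ f\in L^2.
\end{multline*}
Then $A(K)<\infty$ if and only if $K\in\BMO$, and $A(K)$ is comparable to $\|K\|_*$.

(ii) Let $d\geq3$. For all $T,M>0$ there are a real $K\in C_c(\RR^d)$, a step function $u$ and $\psi_0\in L^2$, with $\|u\|_{L^1}\|K\|_*\leq1$ and $\|\psi_0\|_2=1$, such that the solution of \eqref{LS} with $V=uK$ satisfies
\[
\|\psi\|_{L^2([0,T];L^{2d/(d-2)})}\geq M.
\]
The same holds with $-\Delta$ in place of $H$.
\end{thm}

We turn to \eqref{GP}. When the flow is well defined, the attainable set is
\[
\mathcal A(\psi_0)=\big\{\psi(t):\ t\in\RR,\ u\in L^1_{loc}(\RR)\big\}.
\]
In dimension three, the Hardy inequality used by \cite{CT2} turns out to be the exact condition, within BMO, for a theory with $L^1$ controls.

\begin{thm}\label{T3}
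Let $d=3$ and let $K\in\BMO$ be real.

(i) Assume that $K\in H^1_{loc}$ and
\begin{equation}\label{hardy}
\|f\nabla K\|_2\leq C\|f\|_{\HH^1},\qquad f\in\HH^1.
\end{equation}
For all $\psi_0\in\HH^1$ and $u\in L^1_{loc}(\RR)$, equation \eqref{GP} has a unique solution in $C(\RR;\HH^1)\cap L^2_{loc}(\RR;L^\infty)$. Its $\HH^1$ norm on $[-T,T]$ is bounded in terms of $K$, $\|\psi_0\|_{\HH^1}$ and $\|u\|_{L^1(-T,T)}$. The set $\mathcal A(\psi_0)$ is contained in a countable union of compact subsets of $\HH^1$.

(ii) Conversely, assume that for each $\psi_0\in\HH^1$ there is $C(\psi_0)$ such that, whenever $\|u\|_{L^1(0,1)}\leq1$, equation \eqref{GP} has a solution on $[0,1]$ bounded by $C(\psi_0)$ in $\HH^1$. Then $K\in H^1_{loc}$ and \eqref{hardy} holds.
\end{thm}

Part (i) applies to $\log|x|\,\mathbf 1_{\{|x|\leq1\}}$, and more generally whenever $\nabla K\in L^{3,\infty}$. We do not claim the endpoint Strichartz bound which is also stated in \cite{CT2}.

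In dimension two the equation is critical in $L^2$, so that no loss in \eqref{main} could be afforded. Here no regularity of $K$ is needed.

\begin{thm}\label{T4}
Let $d=2$ and let $K\in\BMO$ be real. For all $\psi_0\in L^2$ and $u\in L^1_{loc}(\RR)$, equation \eqref{GP} has a unique solution in $C(\RR;L^2)\cap L^3_{loc}(\RR;L^6)$. On every bounded interval $I$,
\[
\|\psi\|^3_{L^3(I;L^6)}\leq C(\|\psi_0\|_2)\big(1+|I|+\|K\|_*\|u\|_{L^1(I)}\big).
\]
The set $\mathcal A(\psi_0)$ is contained in a countable union of compact subsets of $L^2$.
\end{thm}

\subsection{Content of the paper}

Section \ref{S2} collects known estimates. Theorem \ref{T1} is proved in Section \ref{S3}. Its core is Proposition \ref{comm}, an analogue for Schr\"odinger densities of the commutator theorem of \cite{CRW}. Section \ref{S4} proves Theorem \ref{T2}. Sections \ref{S5} and \ref{S6} treat \eqref{GP}, dealing first with global existence and then with the attainable set.

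\section{Strichartz estimates and other tools}\label{S2}

We write $\langle f,g\rangle=\int f\overline g$ and, for an admissible couple, $Y=L^{q/2}(\RR;L^{r/2})$. By reversibility we only consider positive times. Let
\[
Ef(s,z)=\int_{\RR^d}e^{i(s|y|^2-z\cdot y)}f(y)\,dy.
\]
This is a free Schr\"odinger wave, and the classical Strichartz estimates give
\begin{equation}\label{stri}
\|Ef\,\overline{Eg}\|_Y\leq C\|f\|_2\|g\|_2.
\end{equation}
A common translation or $L^2$-normalized dilation of $f$ and $g$ acts on $Ef\,\overline{Eg}$ by an isometry of $Y$. By Mehler's formula, for $0<t<\pi/2$,
\begin{multline}\label{mehler}
\big(e^{-itH}f\;\overline{e^{-itH}g}\big)(x)\\
=(2\pi\sin2t)^{-d}\,\big(Ef\,\overline{Eg}\big)\Big(\frac{\cot2t}2,\frac x{\sin2t}\Big).
\end{multline}
Up to a constant factor, this change of variables is an isometry from $Y$ onto $L^{q/2}((0,\pi/2);L^{r/2})$.

If $\psi$ solves \eqref{LS} with $-\Delta$ in place of $H$, its lens transform (see \cite{Carles})
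\[
(\cos2t)^{-d/2}e^{-\frac i2|x|^2\tan2t}\,\psi\Big(\frac{\tan2t}2,\frac x{\cos2t}\Big)
\]
solves \eqref{LS} for $|t|<\pi/4$, with the potential
\[
(\cos2t)^{-2}\,V\Big(\frac{\tan2t}2,\frac x{\cos2t}\Big),
\]
and conversely. This preserves $[V]$ and the norms in \eqref{main} and \eqref{dens}. Hence it suffices to prove Theorem \ref{T1} for $H$.

We need two refinements of \eqref{stri}. The first is the bilinear theorem of \cite{Tao}, which is elementary for $d=1$. If $f,g$ are supported in two fixed disjoint closed cubes, then
\begin{equation}\label{tao}
\|Ef\,\overline{Eg}\|_{L^\kappa(\RR^{1+d})}\leq C\|f\|_2\|g\|_2,\quad \kappa>\frac{d+3}{d+1}.
\end{equation}
The second is Theorem 1 of \cite{FLLS}. If $\gamma=\sum_j\langle\cdot,g_j\rangle f_j$ has finite rank and $\mathfrak S^m$ denotes the Schatten class, then
\begin{equation}\label{flls}
\Big\|\sum_jEf_j\,\overline{Eg_j}\Big\|_{L^{\frac{d+2}d}(\RR^{1+d})}\leq C\|\gamma\|_{\mathfrak S^{\frac{d+2}{d+1}}}.
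\end{equation}
(A general $\gamma$ is split into its self-adjoint and skew-adjoint parts.)

Let $b_Q$ be the mean of $b$ on $Q$. The John-Nirenberg inequality gives, for $p<\infty$ and cubes $Q,Q'$ of side $h$ at distance $Dh$,
\begin{equation}\label{JN}
\|b-b_Q\|_{L^p(Q')}\leq C_p\log(2+D)\,|Q|^{1/p}\|b\|_*.
\end{equation}
In particular $\langle x\rangle^{-1/8}b\in L^{9d}$, where $\langle x\rangle=(1+|x|^2)^{1/2}$. The H\"older and Sobolev inequalities then give
\begin{equation}\label{mult}
\|bf\|_2\leq C\big(\|b\|_*+\|b\|_{L^1([0,1]^d)}\big)\|f\|_{\HH^{1/4}}.
\end{equation}
By duality, $b$ also maps $L^2$ into $\HH^{-1/4}$. The truncation $\max(-n,\min(b,n))$ does not increase $\|b\|_*$.

Finally we set $P_\eps=e^{-\eps H}$. This operator is a contraction on each $L^p$ and $\HH^s$, and it maps $\HH^{-2}$ continuously into the Schwartz space. Its kernel is symmetric, and
\[
0\leq P_\eps(x,y)\leq(4\pi\eps)^{-d/2}e^{-|x-y|^2/(4\eps)}.
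\]

\section{Proof of Theorem \ref{T1}}\label{S3}

\subsection{A commutator estimate}

\begin{prop}\label{comm}
Let $(q,r)$ be admissible. For all real $b\in L^\infty$ and $f,g\in L^2$,
\[
\big\|E(bf)\,\overline{Eg}-Ef\,\overline{E(bg)}\big\|_Y\leq C\|b\|_*\|f\|_2\|g\|_2.
\]
\end{prop}

We use the Whitney decomposition, as in \cite{TVV}. Consider the pairs $\nu=(Q,Q')$ of dyadic cubes of equal side whose closures are disjoint, while the closures of their parents meet. The sets $Q\times Q'$ partition the complement of the diagonal in $\RR^{2d}$. Each cube occurs in a bounded number of pairs, and there are finitely many pairs up to translations and dilations. For a family of functions indexed by these pairs, set
\[
\|(f_\nu)\|_{m,p}=\Big(\sum_\nu\big(|Q|^{\frac12-\frac1p}\|f_\nu\|_p\big)^{2m}\Big)^{\frac1{2m}}.
\]

\begin{lem}\label{orth}
For each admissible couple there are $m>1$ and $1<p<2$ such that
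\begin{equation}\label{eqorth}
\Big\|\sum_\nu Ef_\nu\,\overline{Eg_\nu}\Big\|_Y\leq C\|(f_\nu)\|_{m,p}\|(g_\nu)\|_{m,p}
\end{equation}
for all finite families with $f_\nu\in L^2(Q)$, $g_\nu\in L^2(Q')$.
\end{lem}

\begin{pf}
Transport each function to $[0,1]^d$ by a translation and an $L^2$-normalized dilation. Then $\|\cdot\|_{m,p}$ becomes the norm of $\ell^{2m}(L^p([0,1]^d))$. The sum in \eqref{eqorth} is bilinear in $(f_\nu)$ and $(\overline{g_\nu})$. By bilinear complex interpolation, the set of triples $(1/m,1/p,1/q)$ for which \eqref{eqorth} holds is convex. Let $q_0=2(d+2)/d$, for which $Y=L^{(d+2)/d}(\RR^{1+d})$. We check three cases.

$\bullet$ $m=1$, $p=2$, any admissible $q$. This follows from \eqref{stri} and the triangle and Cauchy-Schwarz inequalities.

$\bullet$ $m=1$, some $p\in(1,2)$, $q=q_0$. Fix $\kappa$ strictly between $\frac{d+3}{d+1}$ and $\frac{d+2}d$. Interpolating \eqref{tao} with $\|Ef\,\overline{Eg}\|_{L^\infty}\leq\|f\|_1\|g\|_1$ gives \eqref{eqorth} for one pair of unit cubes. By the symmetries it holds for any one pair, and we sum as before.

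$\bullet$ $m=\frac{d+2}{d+1}$, $p=2$, $q=q_0$. Put $a_\nu=\|f_\nu\|_2\|g_\nu\|_2$ and write $\gamma=\sum\langle\cdot,g_\nu\rangle f_\nu=\sum a_\nu\gamma_\nu$, where $\gamma_\nu$ has rank one and norm one. The kernels of the $\gamma_\nu$ have disjoint supports. Hence $(c_\nu)\mapsto\sum c_\nu\gamma_\nu$ is a contraction from $\ell^2$ to $\mathfrak S^2$, as well as from $\ell^1$ to $\mathfrak S^1$. Thus $\|\gamma\|_{\mathfrak S^m}\leq\|a\|_{\ell^m}$, and we apply \eqref{flls} and Cauchy-Schwarz.

The admissible values of $1/q$ form an open interval. Each of them is therefore reached by a convex combination of the three cases with positive weights, which has $m>1$ and $p<2$.
\end{pf}

\noindent\textbf{Proof of Proposition \ref{comm}.}
By density we take $f,g$ bounded with compact support. At each point $(s,z)$, the function to be estimated is the sum over $\nu$ of
\[
E(bf\mathbf 1_Q)\,\overline{E(g\mathbf 1_{Q'})}-E(f\mathbf 1_Q)\,\overline{E(bg\mathbf 1_{Q'})}.
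\]
This term is unchanged when $b$ is replaced by $b-b_Q$. Take $m,p$ from Lemma \ref{orth}, fix $p<p_1<2$, and let
\[
A_Q(f)=\Big(\frac1{|Q|}\int_Q|f|^{p_1}\Big)^{1/p_1}.
\]
By H\"older's inequality and \eqref{JN},
\begin{align*}
\|f\mathbf 1_Q\|_p&\leq|Q|^{1/p}A_Q(f),\\
\|(b-b_Q)f\mathbf 1_Q\|_p&\leq C\|b\|_*|Q|^{1/p}A_Q(f),
\end{align*}
and similarly for $g$ on $Q'$. By Lemma \ref{orth} and Fatou's lemma, it remains to see that
\begin{equation}\label{BV}
\sum_{Q\text{ dyadic}}|Q|^mA_Q(f)^{2m}\leq C\|f\|_2^{2m}.
\end{equation}
This inequality is known \citep{MVV,BV}, and here is a short proof. Let $O_k$ be the union of the dyadic cubes with $A_Q(f)>2^k$. Since $m>1$, summing generation by generation gives $\sum_{Q\subset O_k}|Q|^m\leq C|O_k|^m$. So the left side of \eqref{BV} is at most
\[
C\sum_k(4^k|O_k|)^m\leq C\Big(\sum_k4^k|O_k|\Big)^m\leq C\|f\|_2^{2m},
\]
by the maximal theorem in $L^{2/p_1}$. \hfill$\Box$

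\subsection{Construction of the propagator}\label{Sprop}

The next lemma is a commutator argument in the spirit of \cite{DL}. The coefficient $\alpha$ will be used in Sections \ref{S5} and \ref{S6}.

\begin{lem}\label{mass}
Let $I$ be a compact interval, let $\alpha\in L^\infty(I)$ and $V\in L^1_{loc}\BMO$ be real, and let $F\in L^1(I;L^2)$. Every solution of
\[
i\partial_t\psi=\alpha(t)H\psi+V\psi+F
\]
belongs to $C(I;L^2)$, and $\|\psi\|_2^2$ is absolutely continuous with derivative $2\Im\langle F,\psi\rangle$.
\end{lem}

\begin{pf}
By \eqref{mult}, $\psi$ is absolutely continuous with values in $\HH^{-2}$. As $P_\eps$ commutes with $H$,
\begin{equation}\label{reg}
\frac d{dt}\langle P_\eps\psi,\psi\rangle=2\Im\langle\psi,VP_\eps\psi\rangle+2\Im\langle F,P_\eps\psi\rangle.
\end{equation}
For real $b\in\BMO$ and $f\in L^2$, the number $2i\Im\langle f,bP_\eps f\rangle$ equals
\[
\iint\big(b(x)-b(y)\big)P_\eps(x,y)f(x)\overline{f(y)}\,dx\,dy.
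\]
Tile $\RR^d$ by cubes of side $\sqrt\eps$. If two of them are at distance $D\sqrt\eps$, then by \eqref{JN} the $L^2$ norm of this kernel on their product is at most $C\|b\|_*\log(2+D)e^{-D^2/4}$. Schur's test gives
\[
|\Im\langle f,bP_\eps f\rangle|\leq C\|b\|_*\|f\|_2^2,
\]
uniformly in $\eps$. The left side tends to $0$ with $\eps$ when $f\in\HH^{1/4}$, by \eqref{mult}, and hence for all $f\in L^2$ by density. We integrate \eqref{reg} and pass to the limit by dominated convergence. Finally, weak continuity and continuity of the norm imply strong continuity.
\end{pf}

Lemma \ref{mass} gives uniqueness and conservation of the $L^2$ norm for \eqref{LS}. Let $V_n$ be the truncations of $V$ and $\psi_n$ the corresponding solutions. They are bounded in $L^2$ and, by \eqref{mult}, equicontinuous in $\HH^{-2}$. A subsequence therefore converges weakly in $L^2$ at every time. The limit $\psi$ solves \eqref{LS}, because $V_n\to V$ in $L^1_{loc}(\RR;L^2_{loc})$. Since norms are conserved,
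\begin{equation}\label{conv}
\psi_n(t)\longrightarrow\psi(t)\quad\text{in }L^2\text{ for every }t.
\end{equation}
This works from any initial time and in both directions, so that $U_V(t,s)$ is well defined and unitary.

\subsection{Duhamel's formula for the density}

By \eqref{conv} and Fatou's lemma, it suffices to prove \eqref{dens} for bounded $V$. Fix $t$ and differentiate $|e^{-i(t-s)H}\psi(s)|^2$ in $s$, as an $L^1$-valued function. We obtain
\begin{multline}\label{duh}
|\psi(t)|^2-|e^{-itH}\psi_0|^2\\
=2\int_0^t\Im\Big(e^{-i(t-s)H}(V\psi)(s)\,\overline{e^{-i(t-s)H}\psi(s)}\Big)ds.
\end{multline}
For fixed $s$, Proposition \ref{comm} and \eqref{mehler} bound the norm of the integrand in $L^{q/2}([s,T];L^{r/2})$ by $C\|V(s)\|_*\|\psi_0\|_2^2$. Minkowski's inequality gives \eqref{dens}.

With \eqref{stri}, this yields $\|\psi\|_{L^q(J;L^r)}\leq C\|\psi_0\|_2$ on every interval $J$ such that $|J|+[V]_J\leq1$. We can cover $[0,T]$ by at most $1+T+[V]_I$ such intervals, and \eqref{main} follows. Theorem \ref{T1} is proved.

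On such an interval $J=[t_0,t_1]$ we also have
\begin{equation}\label{inh}
\Big\|\int_{t_0}^tU_V(t,s)F(s)\,ds\Big\|_{L^\infty L^2\cap L^qL^r}\leq C\|F\|_{\mathcal N},
\end{equation}
where $\mathcal N=L^1L^2$, or $\mathcal N=L^{\tilde q'}L^{\tilde r'}$ with $(\tilde q,\tilde r)$ admissible. The first case is Minkowski's inequality. The second follows by duality and the lemma of \cite{CK}, since $\tilde q'<2<q$.

\section{Proof of Theorem \ref{T2}}\label{S4}

\subsection{Characterization of BMO}

For bounded $K$, differentiation in $\theta$ and Proposition \ref{comm} give $A(K)\leq C\|K\|_*$. Truncation extends this to $K\in\BMO$.

For the converse, rewrite the definition of $A(K)$ in terms of $E$, using \eqref{mehler}. It follows that $A(K)$ is invariant under translations and dilations of $K$, so we need only bound the mean oscillation on $Q=[0,1]^d$. Put $\mu=e^{-i\theta K}$ and, for $f\in L^2(Q)$, integrate $|E(\mu f)|^2-|Ef|^2$ against a Gaussian in $(s,z)$. We find that the Hermitian kernel
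\[
\big(\mu(x)\overline{\mu(y)}-1\big)k(x,y),\quad k=e^{-(|x|^2-|y|^2)^2-|x-y|^2},
\]
defines an operator on $L^2(Q)$ of norm at most $CA(K)|\theta|$.

As in \cite{Janson}, expand $1/k$ on $Q\times Q$ in an absolutely convergent series of exponentials $e^{i(n\cdot x+n'\cdot y)}$. Multiplying a kernel by one of them preserves the operator norm. So the same bound holds, with another $C$, for the kernel $\mu(x)\overline{\mu(y)}-1$. This kernel has rank at most two, so its Hilbert-Schmidt norm is bounded too:
\[
\|\mu(x)-\mu(y)\|_{L^2(Q\times Q)}\leq CA(K)|\theta|.
\]
Divide by $|\theta|$ and let $\theta\to0$. Fatou's lemma gives $\|K(x)-K(y)\|_{L^2(Q\times Q)}\leq CA(K)$, which proves (i).

\subsection{Failure of the endpoint estimate}

Let $r_*=2d/(d-2)$. We first work with $-\Delta$ and impulsive controls. We superpose many beams which focus at different times, and we refocus them repeatedly by lenses. Whenever a lens is applied, the beams interfere so as to concentrate on a thin set. On such a set the lens can be realized with a small BMO norm.

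The parameters $n\geq2$, $N$, $R$, $\Lambda$ are chosen large, in this order. The constants $C,c,c_0$ do not depend on them.

\emph{The beams.} Fix an even $g\in C_c^\infty(\{|x|<1\})$ with $\|g\|_2=1$. For integers $0\leq\lambda\leq2N^n$, let
\begin{align*}
f_\lambda(x)&=R^{-d/2}e^{i\lambda|x|^2/R^2}g(x/R),\\
\varphi_\lambda(t)&=e^{it\Delta}\big(e^{-i|x|^2/4}f_\lambda\big).
\end{align*}
The explicit kernel of $e^{it\Delta}$ gives
\begin{align}
\varphi_\lambda(2)&=\omega_d\,e^{i|x|^2/4}e^{-2i\Delta}f_\lambda,\label{lens}\\
\|\varphi_\lambda(t)\|_{r_*}&=\frac{cR}t\,\|Eg(s_\lambda(t))\|_{r_*},\notag
\end{align}
where $\omega_d$ is a constant of modulus one and $s_\lambda(t)=\lambda+R^2(t^{-1}-1)/4$. The intervals $J_\lambda=\{t>0:|s_\lambda(t)|<1/2\}$ are disjoint, and they lie in $(0,2)$ for large $R$. Changing variables,
\begin{equation}\label{focus}
\|\varphi_\lambda\|_{L^2(J_\lambda;L^{r_*})}=c_0>0.
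\end{equation}
Moreover $\|e^{-2i\Delta}f_\lambda-f_\lambda\|_2\to0$ as $R\to\infty$.

\emph{The superposition.} Fix rationally independent numbers $\mu_0,\dots,\mu_{n-1}\in[1,2]$. For $k=(k_0,\dots,k_{n-1})$ in $\{1,\dots,N\}^n$, set
\begin{gather*}
\lambda_k=\sum_jk_jN^j,\qquad \xi_k=\Lambda\sum_jk_j\mu_j,\\
y_k(t)=2\Lambda\sum_jk_j\mu_j(t-2j),\\
G_k(t)f(x)=e^{i\xi_k(x_1-y_k(t)/2)}f\big(x-y_k(t)e_1\big).
\end{gather*}
The integers $\lambda_k$ are distinct, and the $G_k$ are Galilean transformations. For $0\leq j<n$, define
\begin{align*}
\Psi_j(t)&=N^{-n/2}\sum_kG_k(t)\varphi_{\lambda_k}(t-2j),\\
Z_j^\pm&=N^{-n/2}\sum_kG_k(2j)\big(e^{\pm i|x|^2/4}f_{\lambda_k}\big).
\end{align*}
Then $\Psi_j$ is a free solution and $\Psi_j(2j)=Z_j^-$. By \eqref{lens} we can fix $R$ so that, for all $\Lambda$ and $1\leq j<n$,
\begin{equation}\label{err1}
\|\Psi_{j-1}(2j)-\omega_dZ_j^+\|_2\leq N^{-1/4}.
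\end{equation}
For all but finitely many $t$, the mutual distances of the $y_k(t)$ tend to infinity with $\Lambda$. For these $t$,
\[
\liminf_{\Lambda\to\infty}\|\Psi_j(t)\|_{r_*}\geq N^{-n/2}\max_k\|\varphi_{\lambda_k}(t-2j)\|_{r_*}.
\]
The $N^n$ intervals $J_{\lambda_k}$ are disjoint, so \eqref{focus} and Fatou's lemma give
\begin{equation}\label{low}
\liminf_{\Lambda\to\infty}\|\Psi_j\|_{L^2((2j,2j+2);L^{r_*})}\geq c_0.
\end{equation}

\emph{The potential.} The number $y=y_k(2j)$ does not depend on $k_j$. So there are $N^{n-1}$ centers $ye_1$ for each $j$. By rational independence, all the $nN^{n-1}$ centers are distinct, with mutual distances proportional to $\Lambda$. Near a center of index $j$, in the variable $X=x-ye_1$,
\[
Z_j^\pm=N^{-n/2}e^{i\vartheta(X)}e^{\pm i|X|^2/4}f_0(X)\sum_{l=1}^Ne^{il\Theta(X)},
\]
where $\vartheta$ is real and independent of the sign, and
\[
\Theta(X)=\Lambda\mu_j(X_1+y/2)+N^j\min(|X|^2/R^2,1).
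\]
Let $\chi$ be the continuous even $2\pi$-periodic function which equals $1$ on $[0,N^{-1/2}]$, vanishes on $[N^{-1/4},\pi]$, and is affine in $\log\theta$ in between. It is a $(4/\log N)$-Lipschitz function of $\log\mathrm{dist}(\theta,2\pi\mathbf Z)\in\BMO(\RR)$. Hence $\|\chi\|_*\leq C/\log N$. Choose a real $w\in C_c(\RR^d)$, independent of $\Lambda$, with $|w|\leq\pi$ and
\[
\big\|(e^{-iw}-e^{-i|X|^2/2})f_0\big\|_2\leq N^{-1/4}.
\]
Let $K$ be the sum over all centers of the functions $w(X)\chi(\Theta(X))$, whose supports are far apart for large $\Lambda$. We claim that, for large $\Lambda$,
\begin{equation}\label{err2}
\|K\|_*\leq\frac C{\log N},\qquad\|e^{-iK}Z_j^+-Z_j^-\|_2\leq\frac C{N^{1/4}},
\end{equation}
and $\|Z_0^-\|_2\leq2$.

The map $X\mapsto(\Theta(X)/(\Lambda\mu_j),X_2,\dots,X_d)$ is bi-Lipschitz with constants at most $2$, so $\|\chi\circ\Theta\|_*\leq C/\log N$. On cubes of side at most $1/\Lambda$, the oscillation of $w$ tends to $0$ as $\Lambda\to\infty$. Thus the mean oscillation of $K$ on these cubes is at most $C/\log N$. On a cube of side between $1/(2\Lambda)$ and $1/\Lambda$, the function $\chi\circ\Theta$ vanishes outside a proportion $CN^{-1/4}$ of the volume. Every larger cube can be partitioned into such cubes, so the mean of $|K|$ on it is at most $CN^{-1/4}$. This proves the first bound in \eqref{err2}.

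The Fej\'er kernel $F_N(\theta)=N^{-1}|\sum_{l=1}^Ne^{il\theta}|^2$ has mean $1$, and $F_N\mathbf 1_{\{\chi\neq1\}}$ has mean at most $CN^{-1/2}$. The square of the second norm in \eqref{err2} is at most the average, over the centers of index $j$, of
\[
\int\Big(|e^{-iw}-e^{-i|X|^2/2}|^2+4\,\mathbf 1_{\{\chi(\Theta)\neq1\}}\Big)|f_0|^2F_N(\Theta)\,dX.
\]
As $\Lambda\to\infty$, the Riemann-Lebesgue lemma allows us to replace these piecewise continuous periodic functions of $\Theta$ by their means, uniformly in $y$. This proves the second bound, and in the same way $\|Z_0^-\|_2\to1$.

\emph{End of the proof.} Let $\psi$ start from $Z_0^-$ and evolve freely, except that it is multiplied by $e^{-iK}$ at the times $2j$, $1\leq j<n$. By \eqref{err1}, \eqref{err2} and induction, $\psi-\omega_d^j\Psi_j$ is a free solution on $(2j,2j+2)$ with $L^2$ norm at most $CnN^{-1/4}$. We apply the endpoint estimate of \cite{KT} to this difference. If $N$ is large in terms of $n$, then \eqref{low} and \eqref{err2} give
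\[
\|\psi\|_{L^2((0,2n);L^{r_*})}\geq\frac{c_0}2\sqrt n,\qquad n\|K\|_*\leq1.
\]
Now take $u=\delta^{-1}\sum_{j=1}^{n-1}\mathbf 1_{[2j,2j+\delta]}$. Since $K$ is bounded, the solutions with potential $uK$ converge to $\psi(t)$ in $L^2$ as $\delta\to0$, for $t\notin2\mathbf Z$. By Fatou's lemma, the lower bound persists for small $\delta$, up to a factor $2$. For the same reason it persists when $-\Delta$ is replaced by $-\Delta+h^4|x|^2$ with $h$ small.

Finally, the scaling $\psi\mapsto h^{-d/2}\psi(t/h^2,x/h)$ turns this operator into $H$, leaves $-\Delta$ unchanged, and brings the time interval inside $[0,T]$. It preserves $\|u\|_{L^1}\|K\|_*$ and the two norms of $\psi$. Since $n$ is arbitrary, (ii) follows.

\section{Proof of Theorem \ref{T3}}\label{S5}

We shall use the more general equation
\begin{equation}\label{ab}
i\partial_\tau\psi=\alpha(\tau)\big(H\psi+\sigma|\psi|^2\psi\big)+\beta(\tau)K\psi
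\end{equation}
on $[0,\ell]$, where $0\leq\alpha\leq1$ and $\beta\in L^1$ is real.

\subsection{Global existence}

Assume \eqref{hardy}, and set
\[
\mathcal E(f)=\|f\|_{\HH^1}^2+\frac\sigma2\|f\|_4^4,\quad \mathcal Q(f)=2\Im\langle f\nabla K,\nabla f\rangle.
\]
The quadratic form $\mathcal Q$ is bounded on $\HH^1$. The next lemma justifies, at our level of regularity, the energy computation of \cite{CT2}.

\begin{lem}\label{energy}
Let $\psi\in L^\infty([0,\ell];\HH^1)$ solve \eqref{ab}, with $\int\alpha\|\psi\|_\infty^2d\tau<\infty$. Then $\psi\in C([0,\ell];\HH^1)$ and
\[
\mathcal E(\psi(\tau))=\mathcal E(\psi(0))+\int_0^\tau\beta\,\mathcal Q(\psi).
\]
In particular $\mathcal E(\psi(\tau))\leq\mathcal E(\psi(0))\exp(C\int_0^\tau|\beta|)$.
\end{lem}

\begin{pf}
The functions $\nabla\psi$ and $x\psi$ satisfy the equation of Lemma \ref{mass}, with $V=\beta K$ and the sources
\begin{align*}
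F_1&=\alpha\big(2x\psi+\sigma\nabla(|\psi|^2\psi)\big)+\beta\psi\nabla K,\\
F_2&=\alpha\big(2\nabla\psi+\sigma|\psi|^2x\psi\big).
\end{align*}
These belong to $L^1L^2$. Hence $\psi$ is continuous in $\HH^1$, and
\[
\frac d{d\tau}\|\psi\|_{\HH^1}^2=\beta\mathcal Q(\psi)+2\alpha\sigma\Im\langle\nabla(|\psi|^2\psi),\nabla\psi\rangle.
\]
Next let $g_\eps=P_\eps(|P_\eps\psi|^2P_\eps\psi)$. Then
\[
\frac12\frac d{d\tau}\|P_\eps\psi\|_4^4=2\Im\big\langle\alpha(H\psi+\sigma|\psi|^2\psi)+\beta K\psi,g_\eps\big\rangle.
\]
The functions $|\psi|^2\psi$, $K\psi$ and $g_\eps$ are bounded in $L^\infty L^2$. At each time $g_\eps\to|\psi|^2\psi$ in $L^2$, and $\|g_\eps\|_{\HH^1}\leq C\|\psi\|_\infty^2$. By dominated convergence in the integrated identity,
\[
\frac12\frac d{d\tau}\|\psi\|_4^4=2\alpha\Im\langle\nabla\psi,\nabla(|\psi|^2\psi)\rangle.
\]
Combining the two derivatives gives the identity, and Gr\"onwall's lemma gives the bound.
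\end{pf}

Let $K_n$ be the truncation of $K$ at height $n$, mollified at scale $1/n$. Then $K_n\in W^{1,\infty}$, $\|K_n\|_*\leq\|K\|_*$, and $K_n\to K$ in $L^2_{loc}$. Inequality \eqref{hardy} holds uniformly for $K_n$, since translations of length at most one are uniformly bounded on $\HH^1$.

Multiplication by $K_n$ is bounded on $\HH^1$. The usual fixed point argument, as in \cite{CT1}, thus gives a local solution $\psi_n$ of \eqref{GP} with potential $K_n$. It is continuous in $\HH^1$, satisfies $\nabla\psi_n\in L^{8/3}L^4$, and can be continued as long as it stays bounded in $\HH^1$. By the Gagliardo-Nirenberg inequality
\[
\|f\|_\infty^2\leq C\|f\|_6^{2/3}\|\nabla f\|_4^{4/3},
\]
Lemma \ref{energy} applies. So $\psi_n$ is global, and it is bounded in $L^\infty([0,T];\HH^1)$ uniformly in $n$.

Let $J\subset[0,T]$ be an interval with $|J|+\|K\|_*\int_J|u|\leq1$. We apply Theorem \ref{T1} and \eqref{inh} to $\nabla\psi_n$, with the source $F_1$. The norm $X=\|\nabla\psi_n\|_{L^{8/3}(J;L^4)}$ then satisfies
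\[
X\leq C\Big(1+\int_J\|\psi_n\|_\infty^2\Big)\leq C\big(1+|J|^{1/2}X^{4/3}\big),
\]
where $C$ depends only on $K$, $\|\psi_0\|_{\HH^1}$ and $\|u\|_{L^1(0,T)}$. For small $|J|$, a continuity argument gives $X\leq2C$. Summing over intervals,
\begin{equation}\label{Linf}
\int_0^T\|\psi_n\|_\infty^2\,dt\leq C\big(K,T,\|\psi_0\|_{\HH^1},\|u\|_{L^1(0,T)}\big).
\end{equation}
By \eqref{mult}, the $\psi_n$ are equicontinuous in $\HH^{-1}$. The embedding $\HH^1\subset L^2\cap L^4$ is compact, so a subsequence converges in $C([0,T];L^2\cap L^4)$. The limit solves \eqref{GP} and satisfies \eqref{Linf}. Lemma \ref{energy} gives its continuity and its bound in $\HH^1$.

If $\psi,\varphi$ are two solutions in the stated class, Lemma \ref{mass} gives
\[
\frac d{dt}\|\psi-\varphi\|_2^2\leq C\big(\|\psi\|_\infty^2+\|\varphi\|_\infty^2\big)\|\psi-\varphi\|_2^2,
\]
and uniqueness follows.

\subsection{Meagerness of the attainable set}\label{Smeager}

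Fix an integer $\ell$. It suffices to show that the states $\psi(T)$ with $T+\|u\|_{L^1(0,T)}\leq\ell$ form a relatively compact set. Take a sequence $(T_n,u_n)$ satisfying this constraint. As in the theory of impulsive systems \citep{BR}, we use the new time $\tau=t+\int_0^t|u_n|$. In this variable the solution $\psi_n$ satisfies \eqref{ab} with
\[
\alpha_n=\frac1{1+|u_n|},\qquad\beta_n=\frac{u_n}{1+|u_n|}.
\]
We extend it up to $\tau=\ell$ by taking $\alpha_n=\beta_n=0$, so that the final state is $\psi_n(\ell)$. Along a subsequence, $(\alpha_n,\beta_n)\to(\alpha,\beta)$ weakly-$*$ in $L^\infty$.

The $\psi_n$ are bounded in $\HH^1$ and uniformly Lipschitz in $\HH^{-1}$. We may thus assume that $\psi_n\to\psi$ in $C([0,\ell];L^2\cap L^4)$, and $\psi$ solves \eqref{ab}. By \eqref{Linf},
\[
\int\alpha\|P_\eps\psi\|_\infty^2=\lim_n\int\alpha_n\|P_\eps\psi_n\|_\infty^2\leq C.
\]
Letting $\eps\to0$, we see that Lemma \ref{energy} applies to $\psi$.

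At each time, $z_n=\psi_n-\psi$ tends weakly to $0$ in $\HH^1$. Hence
\begin{align*}
\mathcal E(\psi_n)-\mathcal E(\psi)&=\|z_n\|_{\HH^1}^2+o(1),\\
\mathcal Q(\psi_n)-\mathcal Q(\psi)&=\mathcal Q(z_n)+o(1),
\end{align*}
pointwise and boundedly in $\tau$. Also $\int_0^\tau(\beta_n-\beta)\mathcal Q(\psi)\to0$. Subtracting the energy identities for $\psi_n$ and $\psi$, we get
\[
\|z_n(\tau)\|_{\HH^1}^2\leq C\int_0^\tau\|z_n\|_{\HH^1}^2+o(1).
\]
By Fatou's lemma, the bounded function $\delta(\tau)=\limsup_n\|z_n(\tau)\|_{\HH^1}^2$ satisfies $\delta(\tau)\leq C\int_0^\tau\delta$. It therefore vanishes, and $\psi_n(\ell)\to\psi(\ell)$ in $\HH^1$. This proves (i).

\subsection{Necessity of the Hardy inequality}

Under the assumption of (ii), take $0<\theta\leq1$ and $u=\theta\delta^{-1}\mathbf 1_{[0,\delta]}$. The function $\tau\mapsto\psi(\delta\tau)$ solves \eqref{ab} on $[0,1]$ with $\alpha=\delta$, $\beta=\theta$, and it is bounded in $\HH^1$ uniformly in $\delta$. As $\delta\to0$, a subsequence converges as above to an $\HH^1$-valued solution with $\alpha=0$. By Lemma \ref{mass}, this solution is $e^{-i\tau\theta K}\psi_0$. Thus $e^{-i\theta K}$ maps $\HH^1$ into itself, and it is bounded by the closed graph theorem.

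In particular $e^{-iK/n}\in H^1_{loc}$, and taking the $n$-th power gives $n|\nabla e^{-iK/n}|=|\nabla e^{-iK}|$. Since $n(e^{-iK/n}-1)\to-iK$ in $L^2_{loc}$, we obtain $K\in H^1_{loc}$ and $|\nabla K|\leq|\nabla e^{-iK}|$. The identity
\[
f\nabla e^{-iK}=\nabla(e^{-iK}f)-e^{-iK}\nabla f
\]
now gives \eqref{hardy}.

\section{Proof of Theorem \ref{T4}}\label{S6}

\subsection{Global existence}

Here $d=2$. We first extend \eqref{dens} to a background potential $W\in L^{3/2}L^3$. Let $I=[0,T]$, with $T\leq1/2$ and $[V]_I\leq1/2$. We have
\[
\|W\psi\|_{L^1L^2}\leq\|W\|_{L^{3/2}L^3}\|\psi\|_{L^3L^6}.
\]
By \eqref{inh} and a subdivision of $I$, equation \eqref{LS} with potential $V+W$ has a unique solution in $C(I;L^2)\cap L^3L^6$. It depends continuously on $W$, and its Strichartz norms are at most $C(\|W\|_{L^{3/2}L^3})\|\psi_0\|_2$.

\begin{lem}\label{back}
Let $W$ be real, with $\|W\|_{L^{3/2}(I;L^3)}\leq A$. Let $\psi$ and $\varphi$ be the solutions with datum $\psi_0$ and potentials $V+W$ and $W$. Then
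\[
\big\||\psi|^2-|\varphi|^2\big\|_{L^3(I;L^{3/2})}\leq C(A)[V]_I\|\psi_0\|_2^2.
\]
\end{lem}

\begin{pf}
By continuity we may assume that $W$ is bounded, and then, arguing as in Section \ref{Sprop}, that $V$ is bounded. Let $Z$ be real and bounded, with $\|Z\|_{L^{3/2}L^3}\leq1$, and set
\[
\Sigma(s)=\int_s^TU_W(t,s)^*Z(t)U_W(t,s)\,dt.
\]
Formula \eqref{duh}, with $U_W(t,s)$ in place of $e^{-i(t-s)H}$, gives
\[
\Big|\iint Z\big(|\psi|^2-|\varphi|^2\big)\Big|\leq\|\psi_0\|_2^2\int_0^T\big\|[V(s),\Sigma(s)]\big\|\,ds,
\]
where $\|\cdot\|$ is the operator norm on $L^2$. By duality and time translation, it suffices to prove that $\|[b,\Sigma(0)]\|\leq C(A)$ for every real bounded $b$ with $\|b\|_*=1$.

The norm $\|X\|_b=\|X\|+\|[b,X]\|$ is submultiplicative and invariant under adjoints. Let $\widetilde W=W+\zeta Z$, with $\zeta\in\mathbf C$, $|\zeta|\leq1$. For $J=[t,t']\subset I$, set
\begin{align*}
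\Omega_J&=e^{it'H}U_{\widetilde W}(t',t)e^{-itH},\\
S_J&=\int_Je^{isH}\widetilde W(s)e^{-isH}ds,\\
\omega(J)&=|J|+C_0\int_J\|\widetilde W(s)\|_3^{3/2}ds.
\end{align*}
By duality, \eqref{stri} and Proposition \ref{comm} with $(q,r)=(6,3)$ give $\|S_J\|_b\leq\omega(J)^{2/3}$, if the constant $C_0$ is large enough. Since $2/3>1/2$, we can use the subdivision argument of Young integration (see \cite{Lyons}). We claim that $D_J=\Omega_J-1+iS_J$ satisfies
\[
\|D_J\|_b\leq8\,\omega(J)^{4/3}\quad\text{whenever }8\,\omega(J)^{2/3}\leq1.
\]
As $b$ and $\widetilde W$ are bounded, the Dyson series gives $\|D_J\|_b=O(|J|^2)$. So the claim holds when $\omega(J)$ is small enough. In general, split $J$ into consecutive intervals $J^-,J^+$ with $\omega(J^\pm)=h=\omega(J)/2$. Then
\[
D_J=D_{J^+}+D_{J^-}+(\Omega_{J^+}-1)(\Omega_{J^-}-1).
\]
If the claim holds for $J^\pm$, then $\|\Omega_{J^\pm}-1\|_b\leq2h^{2/3}$, and $\|D_J\|_b\leq20h^{4/3}\leq8(2h)^{4/3}$. The claim follows by induction.

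Writing $\Omega_I$ as a product of at most $C(A)$ such factors, we get $\|\Omega_I\|_b\leq C(A)$ for $|\zeta|\leq1$. The operator $\Omega_I$ is an entire function of $\zeta$, so Cauchy's formula bounds $\|\partial_\zeta\Omega_I\|_b$ at $\zeta=0$. At this point $\Sigma(0)=i\,\Omega_I^*\,\partial_\zeta\Omega_I$, and the lemma follows.
\end{pf}

For $\sigma=0$, existence and the space-time bound are given by Theorem \ref{T1}. Let $\sigma=1$, $V=uK$ and $M=\|\psi_0\|_2$. By \eqref{inh}, a contraction in $L^3L^6$ gives a unique local solution. Its $L^2$ norm is conserved, and it can be continued as long as its $L^3L^6$ norm is finite. By subdivision of time, it remains to find $\eta=\eta(M)\in(0,1/2]$ such that every solution on $I=[0,T]$, with $T\leq1/2$ and $[V]_I\leq\eta$, satisfies
\begin{equation}\label{goal}
\|\psi\|_{L^3(I;L^6)}\leq C(M).
\end{equation}

We use the following known fact. There is $C_1=C_1(M)$ and, for each $A$, there is $\delta(A)>0$, such that if
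\begin{gather*}
i\partial_t\varphi=H\varphi+|\varphi|^2\varphi+F\quad\text{on }I,\qquad\|\varphi(0)\|_2\leq M,\\
\|\varphi\|_{L^4(I\times\RR^2)}\leq A,\qquad\|F\|_{L^{4/3}(I\times\RR^2)}\leq\delta(A),
\end{gather*}
then $\|\varphi\|_{L^6(I;L^3)}\leq C_1$. Indeed the lens transform, which preserves the cubic term and these norms, reduces this to $-\Delta$. Exact solutions are then bounded in $L^4_{t,x}$ in terms of $M$, by \cite{Dodson} and Theorem 1.13 of \cite{TVZ}. The stability Lemma 3.1 of the latter paper places $\varphi$ within distance $1$ of such a solution in $L^4_{t,x}$. The Strichartz estimates then give the $L^6L^3$ bound.

Make the bootstrap assumption $\|\psi\|^2_{L^6(I;L^3)}\leq C_1^2+2$. Since
\[
\||\psi|^2\psi\|_{L^{3/2}L^{6/5}}\leq\|\psi\|_{L^6L^3}^2\|\psi\|_{L^3L^6},
\]
a subdivision of $I$ and \eqref{inh} give \eqref{goal}. So $W=|\psi|^2$ is bounded by $C(M)$ in $L^{3/2}L^3$. Let $\varphi$ solve the linear equation with potential $W$ and datum $\psi_0$. Its Strichartz norms are at most $C(M)$. It satisfies the perturbed cubic equation above with $F=(|\psi|^2-|\varphi|^2)\varphi$, and by Lemma \ref{back}
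\[
\|F\|_{L^{4/3}}\leq\big\||\psi|^2-|\varphi|^2\big\|_{L^3L^{3/2}}\|\varphi\|_{L^{12/5}L^{12}}\leq C(M)\eta.
\]
For small $\eta$ we deduce $\|\varphi\|_{L^6L^3}\leq C_1$. By Lemma \ref{back} again,
\[
\|\psi\|_{L^6(I;L^3)}^2\leq C_1^2+C(M)\eta\leq C_1^2+1.
\]
By continuity in $T$, the bootstrap assumption always holds, and so does \eqref{goal}.

\subsection{Meagerness of the attainable set}

Take $\psi_n$ and $(\alpha_n,\beta_n)\to(\alpha,\beta)$ as at the beginning of Section \ref{Smeager}. We now have
\begin{equation}\label{b2}
\|\psi_n(\tau)\|_2=\|\psi_0\|_2,\qquad\int_0^\ell\alpha_n\|\psi_n\|_6^3\,d\tau\leq C.
\end{equation}
By H\"older's inequality, $\alpha_n|\psi_n|^2\psi_n$ is bounded in $L^2([0,\ell];L^1)$. With \eqref{mult}, this shows that the $\psi_n$ are equicontinuous in $\HH^{-2}$. Along a subsequence, $\psi_n\to\psi$ in $C([0,\ell];\HH^{-2})$, and weakly in $L^2$ at each time. Then $P_\eps\psi_n\to P_\eps\psi$ in $C([0,\ell];L^p)$ for every $p$, and as before $\int\alpha\|\psi\|_6^3\leq C$.

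To pass to the limit in the cubic term, we use the local smoothing estimate (see \cite{BoRo}): for every ball $B$,
\[
\|e^{-itH}f\|_{L^2([0,\ell]\times B)}\leq C\|H^{-1/4}f\|_2.
\]
In the original time variable, $u_nK\psi_n+\sigma|\psi_n|^2\psi_n$ is bounded in $L^1\HH^{-1/4}$, by \eqref{mult} and \eqref{b2}. Moreover $\|H^{-1/8}(1-P_\eps)\|\leq\eps^{1/8}$. Duhamel's formula for $H$ therefore gives
\[
\int_0^\ell\alpha_n\|(1-P_\eps)\psi_n\|^2_{L^2(B)}\,d\tau\leq C\eps^{1/4}.
\]
By \eqref{b2} we also have $\int\alpha_n\|\psi_n\|_4^4\leq C$. Hence replacing $\psi_n$ by $P_\eps\psi_n$ in $\alpha_n|\psi_n|^2\psi_n$ produces an error $O(\eps^{1/8})$ in $L^1([0,\ell]\times B)$, uniformly in $n$. Letting $n\to\infty$ and then $\eps\to0$, we find that $\psi$ solves \eqref{ab}.

Lemma \ref{mass}, with $F=\sigma\alpha|\psi|^2\psi\in L^1L^2$, gives $\|\psi(\ell)\|_2=\|\psi_0\|_2$. The weak convergence of $\psi_n(\ell)$ is therefore strong, and Theorem \ref{T4} is proved.

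\section{Conclusion}

For real potentials which are integrable in time, bounded mean oscillation can replace boundedness in the non-endpoint Strichartz estimates, but not in the endpoint estimate. This gives well-posedness and the Ball-Marsden-Slemrod obstruction for \eqref{GP} with $L^1$ controls: for every real BMO potential in $L^2(\RR^2)$, and for those satisfying \eqref{hardy} in $\HH^1(\RR^3)$.

The potentials of Theorem \ref{T2}(ii) are highly oscillatory. We do not know whether the endpoint estimate holds with $L^1$ controls for the particular potential $\log|x|$.

\end{document}
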